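# Bicriteria programs whose efficient frontier is generated by segments: the classification of analytic objectives

Claude

*Autonomous unpublished manuscript*

**Abstract** In this paper we ask which pairs of real analytic criteria have, over every polytope in their convex domain, an efficient frontier which is the image of finitely many segments. For pseudoconcave criteria this happens exactly when the unconstrained efficient points are generated by segments too and the pair is flat, quadratic, projective or developable. These four classes are described explicitly. For criteria with everywhere independent gradients a similar classification holds with no concavity assumption. The main tool is a local rigidity theorem for foliations of codimension two whose tangency curves with planes are straight. As an application, the property is decided for pseudoconcave products of powers of independent affine functions.

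**Keywords** Bicriteria programming · Generalized fractional programming · Pseudoconcavity · Projective foliations

**Mathematics Subject Classification** 90C29 · 90C31 · 90C32 · 53A20

## 1 Introduction

A simplex-like method for a bicriteria problem moves along segments, so it can return the whole efficient frontier only if finitely many segments generate it. This has been established for several classes of objectives:

- a concave quadratic function and a linear one [10];
- two linear fractional functions [1, 3];
- a linear function, and the sum of a linear function and the reciprocal of an affine one [11];
- a linear function and a ratio of powers of affine functions, the problem of Cambini, Carosi and Martein [2].

The last case is remarkable, since its efficient path crosses the interior of the faces and is still straight there, although the objective is far from quadratic. Each class was found by a separate computation, which leaves open why these classes work and which others do.

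In this paper the question is answered for real analytic criteria which either are pseudoconcave or have independent gradients everywhere (Theorems 4 and 5). For pseudoconcave criteria, apart from a necessary condition on the unconstrained problem, there are exactly four classes. Their typical members are:

- two linear fractional functions;
- the mean-variance pair;
- two invariants of a one-parameter projective group in dimension three;
- two functions whose gradients depend on one common scalar.

Membership in one of the classes is already forced by the problems over triangles. With independent data, the problem of [2] belongs to both of the last two classes. The third class shows that its linear criterion can be replaced by any product of powers of the same three affine functions. On the other hand, a linear fractional criterion built from two new independent functions destroys the property (Theorem 6).

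To the best of our knowledge no such classification was available. Related results concern paths which are piecewise linear in a penalty parameter [13], unconstrained quadratic pairs [15], and straight expansion paths under a budget constraint [6]. The closest work is in foliation theory. Loray, Pereira and Touzet [9], building on de Medeiros [12], classified the algebraic foliations of projective space having degree one. Their two families are our quadratic and projective classes, and Lemma 3 i) is a real version of their result. The orbits in the projective class are the W-curves of Klein and Lie [7].

The new step is Theorem 3. It assumes no algebraicity, only that an open family of small tangency arcs is straight, and it shows that the developable class is the only further possibility. Passing from second order to third order contact along lines, as its proof does, is an idea familiar from Fubini's theorem on quadrics (see [8]).

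Section 2 reduces the problem to the shape of critical curves. Section 3 introduces the four classes and describes their critical sets. The rigidity theorem is proved in Section 4 and the classification in Section 5. Section 6 is devoted to fractional programs and examples.

## 2 Preliminary results for an analytic bicriteria problem

Throughout the paper $D\subseteq\mathbb R^n$, $n\ge2$, is open and convex, and $f=(f_1,f_2):D\to\mathbb R^2$ is real analytic. For a compact polyhedron (polytope) $X\subset D$, consider the problem
$$\max\ (f_1(x),f_2(x)),\qquad x\in X. \tag{1}$$
Its set of efficient points is denoted by $X_E$, while $D_E$ is the set of efficient points over $D$.

**Definition 1** A set $Y\subseteq f(X)$ is *generated by segments of $X$* if $Y\subseteq f(\Sigma)$ for a finite union $\Sigma$ of segments contained in $X$. The pair $f$ is *rectilinear* if $f(X_E)$ is generated by segments of $X$ for every polytope $X\subset D$. It is *rectilinear on triangles* if this holds for every triangle $X\subset D$.

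Homogeneous coordinates are convenient. Write $\hat x=(x,1)\in\mathbb R^{n+1}$, identify a direction $u\in\mathbb R^n$ with $(u,0)$, and put $F(\tau\hat x)=f(x)$ for $\tau>0$. Let $df_x$ and $B_x$ be the first and second derivatives of $F$ at $\hat x$. On $\mathbb R^n$, the two components of $B_x$ are the Hessians of the criteria. Set
$$\omega=dF_1\wedge dF_2,\qquad L_x=\ker df_x,\qquad T_x=L_x\cap\mathbb R^n,$$
so that $L_x=T_x\oplus\mathbb R\hat x$. For every analytic field $p$ with $p(x)\in L_x$ we have
$$df(\partial_up)=-B(u,p),\qquad\text{and in particular}\qquad B(u,\hat x)=-df\,u. \tag{2}$$

A point is *regular* if the two gradients are independent there, and *singular* otherwise. At a regular point, $T_x$ is spanned by the fields $\omega(a,b)c+\omega(b,c)a+\omega(c,a)b$ with $a,b,c\in\mathbb R^n$, which are analytic on all of $D$. Hence a polynomial identity for $B$ on $T_x$ which holds on a nonempty open set holds at every regular point.

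For an affine subspace $A$, let $\hat A$ be the linear span of the vectors $\hat x$, $x\in A$. Let $C(A)$ be the set of points of $A\cap D$ at which $f|_A$ has rank less than two. A regular point $x\in A$ belongs to $C(A)$ if and only if $L_x+\hat A\ne\mathbb R^{n+1}$. Efficient points in the relative interior of $X$ belong to $C(\operatorname{aff}X)$.

We use the standard finiteness and triangulation properties of subanalytic sets [5].

**Lemma 1** *If $X\subseteq C(\operatorname{aff}X)$, then $f(X)$ is generated by segments of $X$.*

*Proof* The set $f(X)$ is compact and subanalytic of dimension at most one, hence it is a finite graph. Each $y\in f(X)$ has a neighbourhood in $f(X)$ made of finitely many arcs issuing from $y$. On one such arc take points $f(x_k)\ne y$ converging to $y$, with $x_k\to x$. For large $k$, the connected set $f([x,x_k])$ lies in that neighbourhood and contains $y$ and $f(x_k)$, so it contains an initial piece of the arc. Thus finitely many segments generate a neighbourhood of $y$, and compactness concludes the proof. ∎

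Call $f$ *fibrewise convex* if both Hessians are positive semidefinite on $T_x$ at every regular point. For such pairs the edges suffice.

**Theorem 1** *If $f$ is fibrewise convex and all points of $D$ are regular, then $f(X_E)$ is contained in the image of the vertices and edges of $X$.*

*Proof* By compactness and regularity there is $C>0$ such that, on $X$,
$$v^T\nabla^2f_i\,v\ge-C|v|\max_j|\nabla f_j^Tv|\qquad(i=1,2).$$
Let $y\in f(X_E)$, $\psi=\exp(C^2|x|^2)$ and $g_i=f_i-y_i+\varepsilon\psi$. Let $x_\varepsilon$ maximize $\min(g_1,g_2)$ over $X$.

Suppose that $x_\varepsilon$ is in the relative interior of a face of dimension at least two. Choose a unit vector $v$ along the face with $\nabla f_1^Tv=\nabla f_2^Tv$. Maximality gives $\partial_vg_1=\partial_vg_2=0$. With $s=C^2|x_\varepsilon^Tv|$ it follows that
$$\partial_v^2g_i\ge\varepsilon\psi\,(2C^2+4s^2-2Cs)>0\qquad(i=1,2),$$
which is a contradiction. So $x_\varepsilon$ is a vertex or lies on an edge. A limit point $x$ as $\varepsilon\to0$ satisfies $f(x)\ge y$, hence $f(x)=y$. ∎

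**Definition 2** A *fold* is a triple $(x,e,w)$ with $x$ regular, $e\in T_x$, $w\in\mathbb R^n$ and $\det(B_x(e,e),df_xw)\ne0$.

This determinant is the derivative at $x$, along $e$, of $y\mapsto\omega_y(e,w)$. Hence, for the plane $H=x+\operatorname{span}(e,w)$, the set $C(H)$ is near $x$ an analytic curve transversal to $e$. The fold is *straight* if this curve is a segment near $x$.

**Lemma 2** *If $f$ is rectilinear on triangles and is not fibrewise convex, then it has a nonempty open set of straight folds.*

*Proof* Consider the triples, with $x$ regular and $e\in T_x$, such that
$$df_xw=(\lambda_2,-\lambda_1),\qquad\lambda_1,\lambda_2>0,\qquad\lambda^TB_x(e,e)<0 .$$
They form an open set of folds, which is nonempty since $f$ is not fibrewise convex.

On $H$ use the local coordinates $\theta=f_2$ and $t$, the coefficient of $e$. At $x$ we find
$$\partial_tf_1=0,\qquad\partial_t^2f_1=\lambda^TB(e,e)/\lambda_1<0,\qquad\partial_\theta f_1=-\lambda_2/\lambda_1<0 .$$
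So, on a small coordinate rectangle, $f_1$ is strictly concave in $t$ and strictly decreasing in $\theta$. If $y$ lies on $C(H)=\{\partial_tf_1=0\}$, no other point $y'$ of the rectangle satisfies $f(y')\ge f(y)$.

Take a triangle $X$ in the rectangle with $x$ in its relative interior. The segments generating $f(X_E)$ must cover $C(H)\cap X$. One of them contains infinitely many points of a compact analytic arc through $x$, and therefore this arc is straight. ∎

## 3 Four classes of bicriteria problems: statement and theoretical properties

**Definition 3** The pair $f$ is *flat* if $B_x$ vanishes on $T_x\times T_x$ at every regular point. This means that its fibres near regular points are pieces of affine subspaces. The other three classes are defined by a condition on some nonempty open set $U$ of regular points.

- The pair is *quadratic* if its differential has on $U$ the same kernel as that of $(\ell_1/\ell_0,\ q/\ell_0^2)$. Here $\ell_0,\ell_1$ are affine and $q$ is a polynomial of degree at most two.
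- The pair is *projective* if there are a surjective linear map $z:\mathbb R^{n+1}\to\mathbb R^4$ and a real $4\times4$ matrix $K$ such that $L_x=z^{-1}(\operatorname{span}\{z\hat x,Kz\hat x\})$ on $U$. In other words, $f$ is locally a function of the ratios of four affine functions and is invariant under the group $e^{tK}$.
- The pair is *developable* if its differential has on $U$ the same kernel as that of $(g_1/g_0,\ g_2/g_0)$. Here $g_0,g_1,g_2$ are analytic, and their gradients are functions of one analytic function $s$ with $ds\ne0$.

A *degree one form* of $f$ is a nonzero 2-form $\Omega$ on $\mathbb R^{n+1}$ which has homogeneous quadratic coefficients and is a multiple of $\omega$ on a nonempty open set of regular points. By analyticity, it is then a multiple of $\omega$ at all regular points. Let $i_R$ denote contraction with the radial field.

**Lemma 3** *The following statements hold:*

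*i) $f$ has a degree one form if and only if it is quadratic or projective. Every such form can be written as*
$$\Omega=i_R(d\ell_0\wedge d\ell_1\wedge dq)\qquad\text{or}\qquad\Omega=\det(z,Kz,dz,dz), \tag{3}$$
*with $\ell_0,\ell_1$ linear and $q$ a quadratic form on $\mathbb R^{n+1}$, and with $z,K$ as above;*

*ii) if $f$ is not flat, a degree one form does not vanish at any regular point.*

*Proof* i) The first form in (3) equals $\ell_0^4\,d(\ell_1/\ell_0)\wedge d(q/\ell_0^2)$. The second, where it is nonzero, has kernel $z^{-1}\operatorname{span}\{z,Kz\}$. So it is enough to derive (3).

Locally $\Omega=c\,dF_1\wedge dF_2$. Hence $i_R\Omega=0$, the form $\eta=d\Omega$ is decomposable, and $4\Omega=i_R\eta$. The coefficients of $\eta$ are linear, so its values form a linear space of decomposable 3-forms. By the classical description of such spaces, either all the values have two common linear factors, or all of them lie in the third exterior power of a four-dimensional space.

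In the first case $\eta=d\ell_0\wedge d\ell_1\wedge\sigma$, where $\sigma$ has linear coefficients. Since $d\eta=0$, the form $\sigma$ is closed on the fibres of $(\ell_0,\ell_1)$, and it can be replaced by some $dq$. In the second case $\eta=i_Y(dz_0\wedge\dots\wedge dz_3)$ with $Y$ linear, and $d\eta=0$ forces $Y$ to depend on $z$ only.

ii) If $c$ vanishes at a regular point, all the coefficients of $\Omega$ vanish on a germ of complex hypersurface, so they have a common factor. Dividing by it gives a form $\Omega_1$ with $i_R\Omega_1=0$, whose coefficients must therefore be linear. Then $3\Omega_1=i_Rd\Omega_1$, where $d\Omega_1$ is constant and decomposable. If $P$ is the kernel of $d\Omega_1$, we get $L_x=P+\mathbb R\hat x$ on an open set, and $f$ is flat by (2). ∎

One more notation is needed. If $x$ is regular, $e\in T_x$ and $\nu=B_x(e,e)\ne0$, put
$$P_x=\{p\in L_x:\ B_x(u,p)\in\mathbb R\nu\ \text{ for all }u\}. \tag{4}$$
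By (2), $\hat x\notin P_x$.

**Theorem 2** *Let $f$ belong to one of the four classes, and let $A$ be an affine subspace with $C(A)\ne A\cap D$. The following statements hold:*

*i) if $f$ is flat or developable, each regular point of $C(A)$ lies on a hyperplane $A'$ of $A$ with $A'\cap D\subseteq C(A)$;*

*ii) the regular points of $C(A)$ in a compact subset of $D$ lie in finitely many proper affine subspaces of $A$.*

*Proof* i) Let $x\in C(A)$ be regular. If $f$ is flat, then $A\cap(x+T_x)$ has codimension at most one in $A$. Its points near $x$ belong to $C(A)$, and analyticity gives the claim.

Let $f$ be developable and not flat. On a smaller $U$, the tangent affine function of $g_i$ depends only on $s$, because the differential of $g_i-\nabla g_i^Tx$ is a multiple of $ds$. Call it $\ell_i(s)$, and let $P(s)=\bigcap_i\ker\ell_i(s)$. For $y\in U$ we have
$$\ell_i'(s(y))\hat y=0,\qquad L_y=P(s(y))\oplus\mathbb R\hat y .$$
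Since $f$ is not flat, we may assume that some $\ell_i'\ne0$, so that the level sets of $s$ are hyperplanes. We may also assume that $B\ne0$ on $T_y\times T_y$. By (2), $B(u,p)=ds(u)\gamma(p)$ for $p\in P(s)$, with $\gamma$ linear. The symmetry of $B$ shows that $\gamma(p)$ is $ds(p)$ times a vector independent of $p$. Thus $P(s)$ is the space (4).

We now extend this structure to $D$. Take an analytic field $e$ on $D$, with values in $T$, such that $\nu=B(e,e)\not\equiv0$. The space (4) is the kernel of a matrix which is analytic on $D$ and has generic rank three. By Cramer's rule, on a dense open set $D'$ of regular points with $\nu\neq0$, it is spanned by fields $p_j$ analytic on $D$.

Let $p$ be a constant linear combination of these fields, and put $b=\nu^TB$ and $w=b(u',p)u-b(u,p)u'$. The identity $df_{y+tw}\,p_j(y)=0$ holds for $y\in U$ and small $t$, hence for all $y\in D$. At each $y\in D'$ some $p$ has $b(p,p)\ne0$, so the vectors $w$ fill a hyperplane. Thus every $y\in D'$ lies on a hyperplane $\Pi_y$ such that $P_y\subseteq L_{y'}$ for all $y'\in\Pi_y\cap D$.

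Let $y\to x$ within $D'$. Along a subsequence, $\Pi_y\to\Pi$ and $P_y\to P$, and $P\subseteq L_{y'}$ for all $y'\in\Pi\cap D$. An element $v-\kappa\hat y$ of $P_y$, with $v\in T_y$, satisfies $\lambda^TB(\cdot,v)=-\kappa\lambda^Tdf$ for a unit vector $\lambda\perp\nu$. Since $x$ is regular, $|\kappa|\le\text{const}\cdot|v|$ uniformly near $x$. Hence $\hat x\notin P$.

For $y'\in A\cap\Pi$ near $x$ we obtain
$$L_{y'}+\hat A=P+\hat A=L_x+\hat A\ne\mathbb R^{n+1}.$$
By analyticity $A\cap\Pi\cap D\subseteq C(A)$. In particular $A\not\subseteq\Pi$, and we take $A'=A\cap\Pi$.

ii) A nonzero analytic function vanishes on only finitely many hyperplanes meeting a given compact set. So in the flat and developable cases the result follows from i).

In the remaining cases, Lemma 3 ii) shows that $\Omega|_{\hat A}$ is a degree one form of $f|_A$, and it vanishes at the regular points of $C(A)$. Write it as in (3). In the first case $d\ell_0\wedge\Omega=\ell_0\eta$, with $\eta=d\ell_0\wedge d\ell_1\wedge dq$ nonzero and linear. So its zeros lie in the two proper subspaces $\{\ell_0=0\}$ and $\{\eta=0\}$. In the second case they lie in $\ker z$ and in the preimages of the real eigenspaces of the nonscalar matrix $K$. ∎

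## 4 Rigidity of straight critical curves

We begin in dimension three, where $T_x$ is spanned by a nonvanishing analytic field $V$. Let $J$ be its Jacobian matrix and let $[\cdot,\cdot,\cdot]$ denote the determinant.

By (2), a fold amounts to a plane $H$ through $x$ which is parallel to $V(x)$ but not to $JV(x)$. Its critical curve is the set of points of $H$ at which $V$ is parallel to $H$. These notions make sense for any nonvanishing analytic field. We call $V$ *straight at* a fold if all the nearby folds are straight.

**Lemma 4** *Let $V$ be straight at $(x_0,H_0)$, and suppose that $[V,JV,J^2V]$ does not vanish identically near $x_0$. Then there is a nonscalar $4\times4$ matrix $K$ with $K\hat x\in\operatorname{span}\{\hat x,V(x)\}$ near $x_0$.*

*Proof* By analyticity we may work on a ball near $x_0$ on which $[V,JV,J^2V]\ne0$. In the basis $V,JV,J^2V$ one sees that the quadratic form $Q(w)=[V,w,Jw]$ is nondegenerate.

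If $w$ is the direction of a straight critical curve through $x$, then $V(x+tw)\in\operatorname{span}\{V(x),w\}$. So both $Q(w)$ and the cubic form $[V,w,\partial_w^2V]$ vanish. There are infinitely many such directions, hence the cubic equals $m(w)Q(w)$ for an analytic 1-form $m$.

Modulo $V$, the vector $\partial_w^2V-m(w)Jw$ is therefore parallel to $w$, and it equals $2a(w)w$ for a 1-form $a$. For constant vectors $u$ put $\nabla_u=\partial_u-\frac12m(u)$. The commutator of $\nabla_u$ and $\nabla_v$ is multiplication by $-\frac12dm(u,v)$. Polarizing, we obtain a bilinear form $M$ such that
$$\nabla_u\nabla_vV=M(u,v)V+a(u)v+a(v)u, \tag{5}$$
and the commutator equals $M(u,v)-M(v,u)$.

We claim that $M=0$. Put
$$Nu=\nabla_uV,\qquad S(v,u)=2M(v,u)-M(u,v),\qquad\rho(u,v)=\partial_uM(v,u)-\partial_vM(u,u).$$
Applying the commutator to $\nabla_uV$ and using (5) gives
$$\rho(u,v)V\equiv S(u,u)Nv-S(v,u)Nu\pmod{\operatorname{span}\{u,v\}}. \tag{6}$$
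At a given point take $v=V$. Then $S(u,u)[V,u,NV]=S(V,u)Q(u)$. Since $Q$ is irreducible, there is a scalar $c$ with $S(u,u)=cQ(u)$ and $S(V,u)=c[V,u,NV]$. The form $S(v,u)-c[V,u,Nv]$ is skew and vanishes for $v=V$. Therefore
$$S(v,u)=c[V,u,Nv]+k[V,u,v]$$
for analytic functions $c,k$, and
$$3M(v,u)=2c[V,u,Nv]+c[V,v,Nu]+k[V,u,v]. \tag{7}$$
Now apply $[u,v,\cdot]$ to (6) and use the Plücker identity
$$[V,u,Nu][u,v,Nv]-[V,u,Nv][u,v,Nu]=[u,v,V][u,Nu,Nv].$$
This yields
$$\rho(u,v)=c[u,Nu,Nv]-k[u,v,Nu]. \tag{8}$$

Fix a point, and let $e_1,e_2,e_3$ be the values there of $V,NV,N^2V$. Then $\delta=[e_1,e_2,e_3]\ne0$. Take $u=e_1$ and $v=e_2$. All the brackets occurring in $M(v,u)$ and $M(u,u)$ vanish at the point, so the derivatives of $c$ and $k$ and the terms in $m$ do not contribute to $\rho$. By (5),
$$\partial_u[V,u,Nv]=-\delta,\qquad\partial_u[V,v,Nu]=\partial_u[V,u,v]=0,\qquad\partial_v[V,u,Nu]=\delta .$$
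Thus (7) gives $\rho=-\frac53c\delta$, while (8) gives $\rho=c\delta$. Hence $c\equiv0$.

Next take $u=e_2$ and $v=e_1$. Now (7) gives $\rho=-\frac13k\delta$, while (8) gives $\rho=k\delta$. Hence $k\equiv0$, and the claim is proved.

It follows that $dm=0$, so after rescaling $V$ we have $\partial_u\partial_vV=a(u)v+a(v)u$. The symmetry of the third derivatives, evaluated on three independent vectors, shows that $a$ is constant. Therefore $V=a(x)x+K_0x+v_0$ for a matrix $K_0$ and a vector $v_0$. The required matrix is given by $K\hat x=(K_0x+v_0,\,-a(x))$. ∎

The remaining fields are handled by projective duality.

**Lemma 5** *Let $n=3$ and let $V$ be straight at $(x_0,H_0)$. At least one of the following conditions holds:*

*i) $f$ has a degree one form;*

*ii) near $x_0$ there is an analytic field $p=V-\kappa\hat x$ such that $B(\cdot,p)$ takes its values in $\mathbb R\,B(V,V)$, and $p(x+tw)$ is parallel to $p(x)$ for small $t$ whenever $B_x(w,p(x))=0$.*

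*Proof* Represent the planes near $H_0$ by covectors $h$ in an affine chart of the dual projective space. Near $x_0$, the critical curve of $h$ is a segment of a line $\Gamma_h$, which depends analytically on $h$. The planes containing $\Gamma_h$ form a line of the dual space through $h$. Let $V^*(h)$ be its direction.

A point $x$ defines a plane of the dual space. This plane is tangent to $V^*$ at $h$ exactly when $x\in\Gamma_h$, that is, when $h$ vanishes on $L_x$. So its critical curve is a pencil of planes, and it is straight.

These tangencies are folds. Indeed, on the manifold of incident pairs $(x,h)$, the functions $h(V(x))$ and $V^*(h)(\hat x)$ have the same zero set and nonzero differentials. So they differ by a nonvanishing factor. With $x$ fixed, the derivative of the first along $V^*$ is $V^*(h)(V(x))$, which is nonzero because $\Gamma_h$ is transversal to $V$. Hence $V^*$ is straight too.

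If Lemma 4 applies to $V$, then $\det(\hat x,K\hat x,\cdot,\cdot)$ is a degree one form. If it applies to $V^*$, there is a nonscalar $K$ such that $hK$ vanishes on $\Gamma_h$. Then $hK\hat x=0$ for an open set of covectors $h$ vanishing on $L_x$. So $K\hat x\in L_x$, and i) holds again.

Suppose that it applies to neither field. The plane $\operatorname{span}\{V,JV\}$ is then invariant under $J$, so that
$$Ju\equiv\kappa u+b(u)JV\pmod V$$
for a function $\kappa$ and a 1-form $b$. By (2), the field $p=V-\kappa\hat x$ satisfies $B(u,p)=b(u)B(V,V)$.

The direction $w$ of a line $\Gamma_h$ through $x$ satisfies $h(w)=h(Jw)=0$, and hence $b(w)=0$. So the critical lines through $x$ are coplanar, and they fill an open sector of the plane $x+\ker b$.

The same statement for $V^*$ says that the spaces $L_x$, $x\in\Gamma_h$, contain a common nonzero vector $\alpha V+\beta\hat x$. Differentiating this constant vector along $w$ and reducing modulo $L_x$ gives $(\alpha\kappa+\beta)w\equiv0$. So the vector is parallel to $p$. Thus the direction of $p$ is constant along each $\Gamma_h$, and by analyticity it is constant on $x+\ker b$ near $x$. ∎

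We can now treat every dimension.

**Theorem 3** *If $f$ has a nonempty open set of straight folds, then it is quadratic, projective or developable.*

*Proof* Call $(x,e,w,w')$ a *frame* if $(x,e,w)$ lies in the given open set and $df_xw$, $df_xw'$ are independent. Lemma 5 applies at $x$ to the restriction of $f$ to $E=x+\operatorname{span}\{e,w,w'\}$. Either condition i) holds on a nonempty open set of frames, or condition ii) holds on a dense set of frames.

*Case a) Condition i) holds on an open set.* By Lemma 3 ii), for an open set of pairs $(x,E)$ we have $\omega|_E=\varphi_E\Omega_E$ near $x$. Here $\Omega_E$ is a degree one form on $\hat E$, and $\varphi_E$ is analytic and nonvanishing. We show that the factors $\varphi_E$ fit together.

For a basis $w,v,v'$ of the directions of $E$, consider the Wronskian
$$W=\omega(w,v)\,\partial_w\omega(w,v')-\omega(w,v')\,\partial_w\omega(w,v).$$
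For $v=e$ it equals $-\omega(w,v')\det(df\,w,B(w,e))$. Since $B(e,e)\neq0$, this is not identically zero. So we may let $(x,w,v,v')$ range over a product of balls on which $W\ne0$.

Since $i_R\Omega_E=0$, along the line $x+tw$ we have
$$\omega(w,v)=\varphi_E\,\alpha(t),\qquad\omega(w,v')=\varphi_E\,\alpha_1(t),$$
where $\alpha$ and $\alpha_1$ are independent affine functions of $t$. Their ratio $\alpha_1/\alpha$ is a nonconstant Möbius function which depends linearly on $v'$. The average of two such functions with different poles has degree two. So the pole, that is the zero of $\alpha$ on the projective line, does not depend on $v'$. Hence the restriction of $\varphi_E$ to the line is, up to a constant factor, independent of $v'$. By symmetry it is independent of $v$ as well.

Therefore $\mu(x,w)=\partial_w\log|\varphi_E|(x)$ is well defined. It is analytic, because it equals $\frac12\partial_w\log|W|$. It is homogeneous of degree one in $w$, and it is affine along every direction $v$ in a ball, since replacing $w$ by $w+\sigma v$ does not change $E$. So $\mu$ is a 1-form. Its restriction to each $E$ is $d\log|\varphi_E|$. Thus $d\mu(v,v')=0$ for an open set of pairs, and $\mu=d\log\psi$ for some $\psi>0$.

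Put $\Omega(\tau\hat x)=\tau^2\omega_x/\psi(x)$. On each $\hat E$ this form is a constant multiple of $\Omega_E$. So $\partial_u^3\Omega(v,v')=0$ at $\hat x$ whenever $u,v,v'\in\hat E$. These triples contain an open subset of $(\mathbb R^{n+1})^3$, and hence all the third derivatives of $\Omega$ vanish. Thus $\Omega$ is a degree one form, and Lemma 3 applies.

*Case b) Condition ii) holds on a dense set.* For these frames the expression
$$\det\big(B(w,e),B(e,e)\big)\,\det\big(df\,w',B(e,e)\big) \tag{9}$$
is symmetric in $w,w'$. By continuity and polynomiality, it is symmetric for all $x$ in a ball $U$, all $e\in T_x$ and all $w,w'\in\mathbb R^n$.

Taking $w\in T_x$ shows that the direction of $B(e,e)$ is locally constant in $e$ wherever $B(e,e)\ne0$. So the values of $B$ on $T_x\times T_x$ span a line $\mathbb R\nu$. The symmetry of (9) then shows that each $e\in T_x$ has a $\kappa$ with $e-\kappa\hat x\in P_x$. Hence
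$$L_x=P_x\oplus\mathbb R\hat x,\qquad B(u,p)=b(u,p)\nu\quad(p\in P_x),$$
where $b$ is bilinear, and is symmetric and nonzero on $P_x\times P_x$. Shrinking $U$, we take $\nu$ analytic and the rank of $b$ constant.

The field $p(y)$ of Lemma 5 spans $P_y\cap\hat E$. So for the dense set of frames, the vector $p=e-\kappa\hat x$ stays in $P_{x+t\bar w}$, where $\bar w=b(w',p)w-b(w,p)w'$. The Taylor coefficients in $t$ of this condition are continuous in $x$ and polynomial in $e,w,w'$. Consequently, for all $x\in U$ and small $t$,
$$p\in P_x,\quad b(\cdot,p)\ne0,\quad b(w,p)=0\qquad\Longrightarrow\qquad p\in P_{x+tw}. \tag{10}$$
Two subcases remain.

*b.1) The rank of $b$ is one.* By symmetry, $b(u,p)$ is a nonzero multiple of $\beta(u)\beta(p)$ for a linear form $\beta$. By (10), $P_x$ is constant on the hyperplane through $x$ with direction $\ker\beta$. By (2), it has nonzero derivative in the transversal directions. So $P_x=P(s(x))$ for an analytic function $s$ with $ds\ne0$. The level sets of $s$ are hyperplanes $\{m_s(\hat x)=0\}$, with $m_s$ proportional to $\beta$.

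Let $p(\cdot)$ be a section of $P(\cdot)$ with $m_s(p(s))=0$ at a given $s$. By (2), $p'(s)\in P(s)+\mathbb R\hat x$ for every $x$ on that level set. These spaces do not all coincide, so $p'(s)\in P(s)$.

If $\ell_0(s),\ell_1(s),\ell_2(s)$ is a basis of the annihilator of $P(s)$, it follows that $\ell_i'\in\operatorname{span}\{\ell_0,\ell_1,\ell_2,m_s\}$. By solving a linear differential equation we can change the basis so that $\ell_i'\in\mathbb Rm_s$. Then $g_i(x)=\ell_i(s(x))\hat x$ has differential $\ell_i(s(x))$. Since $\hat x\notin P_x$, we may assume that $g_0\ne0$. The differentials of the homogeneous extensions of $g_1/g_0$ and $g_2/g_0$ have common kernel $P_x+\mathbb R\hat x=L_x$. So $f$ is developable.

*b.2) The rank of $b$ is at least two.* For a section $p$ of $P$, the class of $\partial_wp$ modulo $P_x$ is bilinear in $w$ and $p(x)$. By (10), it vanishes when $b(w,p)=0$ and $b(\cdot,p)\neq0$. Two pointwise proportional linear maps, one of which has rank at least two, are proportional. Therefore
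$$\partial_wp\equiv b(w,p)\,\zeta\pmod{P_x}$$
for an analytic field $\zeta$, and $df\,\zeta=-\nu$ by (2).

Let $Z=P_x+\mathbb R\zeta$. The equation $d(dp)=0$ gives $b(\cdot,p)\wedge d\zeta\equiv0$ modulo $Z$. Two of the forms $b(\cdot,p)$ are independent, so $d\zeta\equiv0$ modulo $Z$. Thus $Z$ is a constant subspace of codimension two, say $Z=\{\ell_0=\ell_1=0\}$.

Write $P_x=\ker G(x)$, with $G:U\to Z^*$ analytic. For $p\in P_x$ we have $\partial_wG(p)=-b(w,p)G(\zeta)$. So the map $w\mapsto\partial_wG$ has rank at least two modulo $G$. By (10), $\partial_w^2G$ vanishes on $\{p\in P_x:b(w,p)=0\}$, because this space is spanned by vectors with $b(\cdot,p)\ne0$. Hence $\partial_w^2G\in\operatorname{span}\{G,\partial_wG\}$. The rank condition now gives $\partial_w^2G\equiv m(w)\partial_wG$ modulo $G$, with $m$ linear in $w$.

As in Lemma 4, we obtain $\nabla_u\nabla_vG=M(u,v)G$ and
$$S(u,u)\nabla_vG\equiv S(v,u)\nabla_uG\pmod G .$$
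For generic $u,v$ the two derivatives are independent modulo $G$. So $S=0$, and hence $M=0$. After rescaling, $G$ is therefore affine in $x$.

Extend $G(x)$ to a covector on $\mathbb R^{n+1}$ which depends linearly on $\hat x$. The form $i_R(d\ell_0\wedge d\ell_1\wedge G)$ has quadratic coefficients and kernel $P_x+\mathbb R\hat x=L_x$. It is a degree one form, and Lemma 3 applies. ∎

## 5 Classification of the rectilinear pairs

Lemma 2 and Theorem 3 give a necessary condition for every analytic pair: *if $f$ is rectilinear on triangles, then it is fibrewise convex, quadratic, projective or developable.* The next two theorems provide the converse.

**Theorem 4** *Let $f$ be analytic on the open convex set $D$, with independent gradients at every point. The following conditions are equivalent:*

*i) $f$ is rectilinear;*

*ii) $f$ is rectilinear on triangles;*

*iii) $f$ is fibrewise convex, quadratic, projective or developable.*

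*Proof* Only iii) ⇒ i) remains to be shown, and Theorem 1 settles the fibrewise convex case. For the four classes of Definition 3 we use induction on $\dim X$. Let $A=\operatorname{aff}X$. If $C(A)=A\cap D$, which includes the case $\dim X\le1$, Lemma 1 applies.

Otherwise, each efficient point lies on a facet of $X$ or in $C(A)$. By Theorem 2 ii), the set $X_E$ is covered by finitely many polytopes $Y\subset X$ of smaller dimension. Since $X_E\cap Y\subseteq Y_E$, the induction hypothesis gives the result. ∎

For pseudoconcave criteria, singular points are allowed.

**Theorem 5** *Let $f_1,f_2$ be analytic and pseudoconcave on the open convex set $D$. The following conditions are equivalent:*

*i) for every polytope $X\subset D$, the efficient frontier is the image of a polygonal path contained in $X_E$;*

*ii) $f$ is rectilinear;*

*iii) $f$ is flat, quadratic, projective or developable, and $f(D_E\cap X)$ is generated by segments of $X$ for every polytope $X\subset D$.*

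*Moreover, $f$ belongs to one of the four classes as soon as it is rectilinear on triangles.*

*Proof* The implication i) ⇒ ii) is clear.

ii) ⇒ iii) The Hessian of a pseudoconcave function is negative semidefinite on the orthogonal complement of its gradient. So a fibrewise convex pair is flat, and the necessary condition above proves the last assertion of the theorem. The rest follows from $D_E\cap X\subseteq X_E$.

iii) ⇒ ii) Repeat the induction of Theorem 4. It remains to generate the values of the singular efficient points $x$ in the relative interior of $X$.

If the two gradients at $x$ are nonzero and opposite in direction, pseudoconcavity gives $x\in D_E$, and these values are generated by assumption. Otherwise, one gradient is zero or the two have the same direction. In the latter case, efficiency forces both to be orthogonal to $X$. Either way $x$ maximizes one of the criteria over $X$, and the efficient points of this kind have at most two values.

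ii) ⇒ i) For pseudoconcave criteria, $X_E$ is compact [14]. Moreover $f_2(X_E)$ is an interval, and the efficient points with a given value of $f_2$ form a convex set [2, Theorems 3 and 4].

Let $\Sigma$ be a finite union of segments generating the frontier. Since $X_E$ is subanalytic, $\Sigma\cap X_E$ is a finite union of closed segments. Their images under $f_2$ are closed intervals covering $f_2(X_E)$. Whenever two of these intervals meet, join the two segments by a segment inside a common level set of $f_2$ in $X_E$. The resulting connected finite union of segments is traced by a polygonal path. ∎

**Remark 1** By Lemma 1, the condition on $D_E$ holds if $D_E$ is empty, or if it lies in finitely many affine subspaces whose points in $D$ are all singular. The condition cannot be omitted. For $n=2$ every pair is flat, but the efficient set of
$$\big(-x_1^2-2x_2^2,\ -(x_1-1)^2-(x_2-1)^2\big)$$
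is an arc of the hyperbola $x_2=x_1/(2-x_1)$.

Two directions of curvature leave only the class of the mean-variance problem.

**Corollary 1** *Let $f$ be analytic and rectilinear on triangles. If at some regular point one of the Hessians is negative definite on a two-dimensional subspace of $T_x$, then $f$ is quadratic.*

*Proof* The pair is not fibrewise convex. In the projective and developable cases, (2) shows that each Hessian has rank at most one on $T_x$ for $x\in U$. This is a polynomial identity, so it holds at all regular points. ∎

## 6 Generalized fractional programs and examples

Let $z_1,\dots,z_r$ be linearly independent affine functions, positive on $D$. Let $a_i=(a_{1i},a_{2i})$ be nonzero vectors which span $\mathbb R^2$ and satisfy $\sum_ia_i=0$. Consider the criteria
$$f_j=\prod_{i=1}^rz_i^{a_{ji}},\qquad j=1,2. \tag{11}$$
One of the $z_i$ may be the constant $1$, whose exponents then serve to make the sum zero.

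**Theorem 6** *If $r\le4$, the pair (11) is rectilinear. If $r\ge5$, it is rectilinear only when it is fibrewise convex, and never when both criteria are pseudoconcave.*

*Proof* Since $d\log F=\sum_ia_i\,dz_i/z_i$, every point is regular. For $r=3$ the pair is flat. For $r=4$ it is projective with $K=\operatorname{diag}(k_i)$, where $k$ is a nonconstant solution of $\sum_ik_ia_i=0$. In both cases Theorem 4 applies.

Let $r\ge5$. The form $\omega$ is proportional to
$$\sum_{i<j}\det(a_i,a_j)\Big(\prod_{l\ne i,j}z_l\Big)\,dz_i\wedge dz_j .$$
Its coefficients have degree $r-2\ge3$ and no common factor. So there is no degree one form.

Now fix $x\in D$ and $\lambda\in\mathbb R^2$ such that all $h_i=\lambda^Ta_i/z_i(x)$ are nonzero. The hyperplane $A=\{\sum_ih_iz_i=0\}$ contains $x$. A point $y\in A\cap D$ lies in $C(A)$ exactly when there is $\mu\in\mathbb R^2$ with $h_iz_i(y)=\mu^Ta_i$ for all $i$. So $C(A)$ contains $x$ and has codimension at least $r-3\ge2$ in $A$. By Theorem 2 i), the pair is neither flat nor developable. Theorems 4 and 5 complete the proof. ∎

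**Example 1** Let $u=c^Tx+c_0$ and $v=d^Tx+d_0$. The pair $(u^\alpha/v^\beta,\ a^Tx)$ of [2], with $0<\alpha<\beta$, is developable. Indeed, $f_1^{1/(\alpha-\beta)}$ is homogeneous of degree one in $(u,v)$, so its gradient depends only on $u/v$.

If $a,c,d$ are independent, then on a bounded domain we may add a constant to $a^Tx$ to make it positive. The pair is then also of the form (11), with $r=4$. Now replace the linear criterion by $w_1/w_2$, where $1,u,v,w_1,w_2$ are independent affine functions, positive on $D$. Then $r=5$, and by Theorem 6 the frontier over some triangle is not generated by segments.

**Example 2** On the positive orthant of $\mathbb R^3$, the criteria
$$f_1=x_1x_2x_3,\qquad f_2=x_1x_2^2/x_3^4$$
are pseudoconcave. The pair is projective, with $V=(-6x_1,5x_2,x_3)$. Its fibres are not planar, so it is not quadratic. It is not developable either, because $[V,JV,J^2V]\ne0$, whereas in a nonflat developable pair $\operatorname{span}\{V,JV\}$ is invariant under $J$.

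On a plane $h^Tx=h_0$, the critical points satisfy the linear equation $-6h_1x_1+5h_2x_2+h_3x_3=0$. Over the triangle $\{x_1+x_2+x_3=1,\ x_i\ge1/14\}$, the optimality conditions give the efficient path with vertices
$$\tfrac13(1,1,1),\qquad\tfrac1{14}(6,7,1),\qquad\tfrac1{42}(13,26,3).$$
Its first segment crosses the interior of the triangle, and its second lies on an edge.

**Example 3** For arbitrary analytic functions $\phi_1,\phi_2$, the pair
$$\big(c^Tx+\phi_1(d^Tx),\ a^Tx+\phi_2(d^Tx)\big)$$
with $a,c,d$ independent is developable, hence rectilinear. This includes pairs of the kind studied in [11]. It also includes $(x_2-e^{x_1},\ x_3-x_1^4)$, which has no degree one form because its fibre directions are not rational functions of $x$.

Finally, $(-|x|^2,\ x_1)$ with $n\ge4$ is quadratic, and it belongs to no other class by the rank argument of Corollary 1. Thus none of the three nonflat classes can be omitted.

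## 7 Conclusions

The analytic bicriteria objectives whose frontier is generated by segments over every polytope have been classified under pseudoconcavity, and also under independence of the gradients. The classification explains the known simplex-like methods, identifies further classes with polygonal efficient paths, and rules out all other pairs under these assumptions. It does not bound the number of segments. Piecewise analytic criteria and problems with three or more objectives are not covered.

## References

1. Cambini, A., Martein, L.: Linear fractional and bicriteria linear fractional programs. In: Generalized Convexity and Fractional Programming with Economic Applications, *Lecture Notes in Economics and Mathematical Systems*, vol. 345, pp. 155–166. Springer (1990)
2. Cambini, R., Carosi, L., Martein, L.: Generating the efficient frontier of a class of bicriteria generalized fractional programming. Decisions in Economics and Finance **40**, 81–101 (2017)
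3. Choo, E.U., Atkins, D.R.: Bicriteria linear fractional programming. Journal of Optimization Theory and Applications **36**, 203–220 (1982)
4. Cerveau, D., Lins Neto, A.: Codimension two holomorphic foliations. arXiv:1605.09709 (2016). Contains an account of the codimension two case of [9]
5. van den Dries, L., Miller, C.: Geometric categories and o-minimal structures. Duke Mathematical Journal **84**, 497–540 (1996)
6. Gorman, W.M.: On a class of preference fields. Metroeconomica **13**, 53–56 (1961)
7. Klein, F., Lie, S.: Ueber diejenigen ebenen Curven, welche durch ein geschlossenes System von einfach unendlich vielen vertauschbaren linearen Transformationen in sich übergehen. Mathematische Annalen **4**, 50–84 (1871)
8. Landsberg, J.M., Robles, C.: Fubini's theorem in codimension two. arXiv:math/0509227 (2005)
9. Loray, F., Pereira, J.V., Touzet, F.: Foliations with trivial canonical bundle on Fano 3-folds. Mathematische Nachrichten **286**, 921–940 (2013)
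10. Markowitz, H.: The optimization of a quadratic function subject to linear constraints. Naval Research Logistics Quarterly **3**, 111–133 (1956)
11. Martein, L., Bertolucci, V.: A sequential method for a class of bicriteria problems. In: Generalized Convexity and Related Topics, *Lecture Notes in Economics and Mathematical Systems*, vol. 583, pp. 347–358. Springer (2007)
12. de Medeiros, A.S.: Singular foliations and differential p-forms. Annales de la Faculté des Sciences de Toulouse **9**, 451–466 (2000)
13. Rosset, S., Zhu, J.: Piecewise linear regularized solution paths. Annals of Statistics **35**, 1012–1030 (2007)
14. Schaible, S.: Bicriteria quasiconcave programs. Cahiers du CERO **25**, 93–101 (1983)
15. Touré, C., Auger, A., Brockhoff, D., Hansen, N.: On bi-objective convex-quadratic problems. arXiv:1812.00289 (2018)
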